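# Can Measurement Errors Imitate a Linear Law? A Complete Validity Criterion for Light-Tailed True Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a criterion for deciding whether the scatter around a linear regression can be due to measurement errors alone, when nothing is known about their size. The errors in different variables are independent, apart from an arbitrarily correlated normal component, and have unknown distributions. The true values have any joint distribution with tails lighter than normal, for instance any bounded one. We prove that Geary's cumulant equations, known since 1942 to be necessary for an exact linear law, are then also sufficient. The laws compatible with the data form a linear space that does not depend on the errors, and all of them hold at once in an essentially unique decomposition of the true values. Thus Frisch's problem of finding all exact relations behind noisy data has a unique solution in this class. The tail condition cannot be relaxed to normal tails. We also construct a closed-form validity test that keeps its level for every sample size. Under the tail condition, and for integrable errors with a density, it is consistent against every alternative at which any test of the same level has nontrivial power.

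## 1. INTRODUCTION

In 1934 Frisch [1] asked which exact linear relations may hold among variables that are all observed with independent errors. If only covariances are used, the answer is discouraging. For two variables, every slope between the two regression lines is possible. For more variables the compatible coefficients may form an unbounded set [2, 3], and finding the largest number of relations that can hold simultaneously is NP-hard [4].

Kukush and Mandel [5] raised the question that comes before any estimation. A response may be an exact linear function of badly measured covariates, or it may also depend on something left out. Can these situations be told apart? Their MEM-V test is asymptotic and compares the residual variance with the known precision of the instruments. They left for future research the case where that precision is unknown, as it is in their own data on calories in food.

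The natural tool in that case goes back to Geary [6]. He showed that an exact law forces linear equations on the mixed cumulants, which independent errors leave unchanged. Later work studies *uniqueness* under the assumption that the model is true:

- Reiersøl [7] treats one covariate, and Ben-Moshe [8] treats several.
- Schennach and Hu [9] treat nonlinear regression on one covariate.
- Gassiat, Le Corff and Lehéricy [10] treat light-tailed signals with suitably dependent components.
- References [11, 12] treat models with independent factors.

Finitely many cumulant equations also give asymptotic specification tests [13–15].

Validity, however, is a question of *existence*. Cumulant equations determine formal candidates for the distributions of the true values and errors, but these candidates need not be probability distributions. Nath and Yuan [15] stress this gap for a related model. One would therefore expect infinitely many inequalities in addition to Geary's equations. One would also expect large errors to repair violated inequalities, so that a false law becomes indistinguishable from a true one.

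We prove that neither happens if the true values have tails lighter than normal. No form is assumed for the misspecification, and no independence or rank condition is imposed on the true covariates. To our knowledge, no converse to Geary's result was known. Table 1 compares the outcome with the classical one.

Table 1. Frisch's problem with independent errors

| | Covariances only | Whole distribution, light-tailed true values |
|---|---|---|
| Set of compatible laws | A cone, in general not convex | A linear space |
| Do they hold simultaneously? | In general, no | Yes |
| Can added errors create new laws? | Yes | No |
| Largest number of simultaneous laws | NP-hard to compute | Dimension of the solution space of linear equations |

The proof relies on exponential tilting, whose limits are familiar from the theory of exponential families [16], and on a formula of Kotlarski's type [17].

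The test comes from a symmetry of blocks of four observations. This symmetry is a probabilistic form of the finite-difference method behind the Darmois–Skitovich theorem [11], and it produces instruments from the data, as higher moments do in [18]. We combine it with the smallest-root statistic [19], Fourier weights [20] and self-normalization under symmetry [21]. A conservative test could also be built from minimum distance methods [22], but it would require a search over all the unknown distributions and would not tell which misspecifications are detected.

Section 2 presents the model, the criterion and the test. Section 3 gives examples and shows that a tail condition is needed. Appendix 1 proves the criterion, and Appendix 2 proves the properties of the test.

Vectors are columns, $\mathbf e_j$ is the $j$th basis vector, and $z^{(j)}$ is the $j$th coordinate of a random vector $z$. The vector of its remaining coordinates is $z^{(-j)}$. We write $\partial_v=\sum_j v_j\partial_j$, and $\overset d=$ means equality in distribution.

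## 2. A CRITERION OF MODEL VALIDITY

### 2.1. Basic Measurement Model

Let $x\in\mathbf R^m$ be the true covariates and $\eta$ the true response. We observe $w=x+\delta$ and $y=\eta+e$. With $p=m+1$ we write this as

$$z=\zeta+\varepsilon,\qquad z=(w^T,y)^T,\quad \zeta=(x^T,\eta)^T,\quad \varepsilon=(\delta^T,e)^T,\tag{1}$$

where $\varepsilon$ is independent of $\zeta$. No relation between $\eta$ and $x$ is assumed. We use two conditions.

(i) The error is $\varepsilon=\varepsilon^\circ+G$. Here $\varepsilon^\circ$ has independent coordinates with arbitrary distributions, and $G$ is an independent normal vector with an arbitrary, possibly zero, covariance matrix.

(ii) The vector $\zeta$ is *light-tailed*: $E\exp(a|\zeta|^2)<\infty$ for every $a>0$.

Call $v\in\mathbf R^p$ a *compatible law* if

$$z\overset d=\zeta'+\varepsilon'\quad\text{with } v^T\zeta' \text{ constant},\tag{2}$$

for some independent $\zeta'$ and $\varepsilon'$ such that $\varepsilon'$ satisfies (i). No tail condition is imposed on $\zeta'$.

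Call the regression *valid* if some compatible law has $v_p\ne0$. This means that the data have exactly the distribution produced by a law $\eta'=c_0+c^Tx'$ and measurement errors alone.

**Remark 1.** Condition (i) covers any independent errors and any jointly normal errors. No moments or densities are required. Arbitrarily dependent errors in the covariates are treated in Section 2.5.

**Remark 2.** A hidden covariate that enters $\eta$ additively and is independent of everything else can always be counted as part of $e$. Only outside information, as in [5], can reveal it. Our problem is to find what else can pass for measurement error.

### 2.2. Two Consequences of an Exact Law

Let $K(\theta)=\log E\exp(\theta^T\zeta)$. *Geary's equations* for $v$ are

$$\partial_j\partial_l\partial_vK\equiv0\qquad\text{for all } j\ne l.\tag{3}$$

In terms of the cumulants of $\zeta$, they say that $\sum_jv_j\kappa_{\beta+\mathbf e_j}=0$ for each multi-index $\beta$ with at least two nonzero entries. If the errors have all moments, these are also the cumulants of $z$.

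The second consequence needs no moments. From four observations $z_1,\dots,z_4$ form

$$\begin{aligned}H_0z&=z_1+z_2+z_3+z_4,& H_1z&=z_1+z_2-z_3-z_4,\\ H_2z&=z_1-z_2+z_3-z_4,& H_3z&=z_1-z_2-z_3+z_4,\end{aligned}$$

and put

$$d=H_3z,\qquad U_j=\big(H_0z,\ H_1z^{(j)},\ H_2z^{(-j)}\big)\in\mathbf R^{2p},\qquad j=1,\dots,p.\tag{4}$$

**Lemma 1.** *Let $z_i=\zeta_i+\varepsilon_i$, $i=1,\dots,4$, with arbitrary fixed $\zeta_i$ and i.i.d. errors satisfying (i). Then, for each $j$,*

$$(U_j,H_3\varepsilon)\overset d=(U_j,-H_3\varepsilon).$$

If $v^T\zeta_i$ does not depend on $i$, then $v^Td=v^TH_3\varepsilon$. So the observable quantity $v^Td$ is conditionally symmetric about zero given $U_j$.

### 2.3. The Space of Compatible Laws

**Theorem 1.** *For the model (1), assume (i) and (ii).*

1. *For $v\in\mathbf R^p$ the following are equivalent:*

   *(a) $v$ is a compatible law;*

   *(b) for four independent copies of $z$ and every $j$, the variable $v^Td$ is conditionally symmetric about zero given $U_j$;*

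   *(c) $v$ satisfies Geary's equations (3).*

   *Hence the compatible laws form a linear space $V$, which is the same for all errors satisfying (i).*

2. *There exist independent vectors $\zeta^*$ and $\xi$, where $\xi$ has independent coordinates, such that*

$$\zeta\overset d=\zeta^*+\xi,\qquad v^T\zeta^*\text{ is constant for every }v\in V.\tag{5}$$

3. *Call a coordinate $j$ free if $v_j=0$ for all $v\in V$. One can take $\xi$ centered, with $\xi^{(j)}=0$ for free $j$. The distributions of $\zeta^*$ and $\xi$ are then unique.*

Thus the data look like an exact law with errors only if the true values already consist of that law and independent additive disturbances of the separate variables. Every other hidden covariate or nonlinearity leaves a trace, however large the errors are.

The theorem also solves Frisch's problem in this class. Consider any representation $z\overset d=\text{const}+\Lambda F+\varepsilon'$, with arbitrary factors $F$ and an independent error satisfying (i). The range of $\Lambda$ must contain $V^\perp$, and by (5) it can equal $V^\perp$. So the least number of factors is $p-\dim V$, and the minimal factor space is unique.

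A similar conclusion holds for nonlinear laws that can be solved for each variable.

**Theorem 2.** *Let $\zeta+\varepsilon\overset d=\zeta'+\varepsilon'$, where both models satisfy (i) and (ii). Suppose that each coordinate of $\zeta'$ is a uniformly continuous function of its other coordinates. Then $\zeta\overset d=\zeta'+\xi$, where $\xi$ is independent of $\zeta'$ and has independent coordinates. If, moreover, each coordinate of $\zeta$ is a measurable function of its other coordinates, then $\xi$ is constant.*

The hypothesis on $\zeta'$ holds, for example, if $x'$ is bounded and $\eta'=f(x')$, with $f$ continuous and strictly monotone in each argument. The last assertion is an identification result of the kind found in [10]. The first assertion goes further, because the competing vector $\zeta$ is restricted only by (ii).

### 2.4. A Finite-Sample Test

Divide the sample into $N=\lfloor n/4\rfloor$ blocks of four, without looking at the data. Let $d_b$ and $U_{bj}$ be the quantities (4) for block $b$. Put

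$$A=\frac1p\sum_{j=1}^p\sum_{a,b=1}^N e^{-|U_{aj}-U_{bj}|^2/2}\,d_ad_b^T,\qquad B=I_p+\sum_{b=1}^Nd_bd_b^T.\tag{6}$$

Let $T_k$ be the average of the $k$ smallest eigenvalues of $B^{-1}A$. For $0<\alpha<1$ the decision rule is:

$$\text{reject validity if }\ T_1>t_\alpha:=2\log(2/\alpha).\tag{7}$$

The corresponding p-value is $\min(1,2e^{-T_1/2})$. Neither the coefficients nor the error variances have to be estimated.

**Theorem 3.** *Let $z_i=\zeta_i+\varepsilon_i$, $i=1,\dots,n$, with i.i.d. errors satisfying (i). The true values may be arbitrary fixed vectors, or random vectors independent of the errors. Suppose that $v^T\zeta_i$ does not depend on $i$ for all $v$ in a fixed subspace of dimension $k\ge1$. Then, for every $n\ge4$,*

$$P(T_k>t_\alpha)\le\alpha.$$

*In particular, (7) has level $\alpha$. Condition (ii) is not needed.*

**Theorem 4.** *Let the observations be i.i.d. copies of (1). Assume (i), (ii) and $E|\varepsilon|<\infty$, and put*

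$$M=\frac1p\sum_{j=1}^pE\big[e^{-|U_{1j}-U_{2j}|^2/2}d_1d_2^T\big].$$

1. *The matrix $M$ is positive semidefinite, and $V=\ker M$.*

2. *For $\dim V<k\le p$, we have $T_k\to\infty$ almost surely. In particular, (7) is consistent if $V=\{0\}$. If in this case $s^2=E|d|^2<\infty$, the probability of a Type II error is at most*

$$\frac{4(1+t_\alpha)(1+s^2)}{N\lambda_{\min}(M)}.\tag{8}$$

3. *If $V\ne\{0\}$ and $\varepsilon$ has a density, then every level $\alpha$ test of validity rejects with probability at most $\alpha$, for every $n$.*

So, for errors with a density, (7) eventually detects every misspecification in this class that any test can detect.

**Remark 3.** An invalid regression has $V\ne\{0\}$ only when a nonzero compatible law involves the covariates alone. An example is a covariate independent of all the other variables. This is what remains of the Gleser–Hwang effect [23], which was regarded in [5] as an obstacle to non-asymptotic testing.

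**Remark 4.** Let $\hat k$ be the largest $k$ with $T_k\le t_\alpha$, or zero if there is none. Under the assumptions of Theorem 4, Theorem 3 and (5) give $P(\hat k\ge\dim V)\ge1-\alpha$ for every $n\ge 4$. Also $\hat k\le\dim V$ eventually, almost surely. Thus $p-\hat k$ is an asymptotically sharp lower confidence bound for the number of factors.

### 2.5. Arbitrarily Dependent Errors in Covariates

In [5] the vector $\delta$ may have dependent non-normal coordinates. For this case, replace (i), both in the model and in the definition of validity, by the condition that $\delta$ and $e$ are independent. In (6), replace the average over $j$ by the single term $j=p$.

**Theorem 5.** *With these changes Theorem 3 remains true. Suppose further that the observations are i.i.d. and $\zeta$ is bounded. Let*

$$V_p=\{v:\partial_l\partial_p\partial_vK\equiv0\text{ for all }l\le m\}.$$

1. *If $V_p=\{0\}$, the test is consistent for all integrable errors.*

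2. *If $V_p\ne\{0\}$, there are bounded independent errors $\delta$ and $e$ under which every level $\alpha$ test of validity rejects with probability at most $\alpha$, for every $n$.*

The conclusion is weaker than under (i), since statement 2 concerns suitably chosen errors.

## 3. EXAMPLES

Conditions (i) and (ii) are assumed in the first three examples.

**A hidden covariate.** Let $x=u+aq$ and $\eta=cx+\gamma q$. Here $u$ and $q$ are independent and nondegenerate, and $a\gamma\ne0$. With $b=ca+\gamma$ we have $K(s,t)=K_u(s+ct)+K_q(as+bt)$, so (3) reads

$$c(v_1+cv_2)K_u'''(s+ct)+ab(av_1+bv_2)K_q'''(as+bt)\equiv0.$$

The two arguments vary independently. Neither third derivative is constant, because $K_u$ and $K_q$ are $o(t^2)$ and not affine. Hence both coefficients vanish, which gives $V=\{0\}$ whenever $cb\ne0$. No particular cumulant has to be nonzero.

**A monotone nonlinear law.** Let $\eta=f(x)$, with $f$ strictly monotone in each argument. Two points of the graph cannot differ in exactly one coordinate. Replacing $\xi^{(j)}$ in (5) by an independent copy therefore shows that $\xi^{(j)}$ is constant. So $V=\{0\}$ unless $\zeta$ itself lies in a hyperplane.

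**A continuous law with one covariate.** Let the support $I$ of $x$ be an interval, and let $\eta=f(x)$ with $f$ continuous on $I$. We show that $V\neq\{0\}$ forces $f$ to be affine.

As above, $\xi^{(2)}$ is constant. If a coordinate of $\zeta^*$ is constant, then $x$ and $\eta$ are independent, so $f$ is constant. Otherwise $f(a+b)=c_0+ca$, with $c\ne0$, for all $a$ in the support $E_1$ of $\zeta^{*(1)}$ and all $b$ in the support $E_2$ of $\xi^{(1)}$. The set $E_1+E_2$ is dense in $I$. Hence the continuous maps $g=(f-c_0)/c$ and $t\mapsto t-g(t)$ send $I$ onto $E_1$ and $E_2$, and both sets are intervals. Since $a+b$ determines $a$, one of them is a point, and $f$ is affine.

**Imitation at normal tails.** Let $x=u+q$ and $\eta=x+q$, where $u$ is a fair Bernoulli variable and $q\sim N(0,s^2)$ is an independent hidden covariate. Take $\delta\sim N(0,s^2)$ and $e=0$. Then $y-w=q-\delta$ is independent of $w=u+q+\delta$. The data therefore follow a valid regression with slope 1.

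The true values, however, have no decomposition (5) with a nonzero law. Equations (3) would force slope 1, and then $\boldsymbol{Cov}(x,\eta)\le\boldsymbol{Var}(x)$. In fact $\boldsymbol{Cov}(x,\eta)=\boldsymbol{Var}(x)+s^2$.

For any prescribed $a$, a small $s$ gives $E\exp(a|\zeta|^2)<\infty$. So "every $a$" in (ii) cannot be replaced by any fixed $a$.

**An undetected law with exponential tails.** Let $x=\log u$ and $\eta=\log(1-u)$, with $u$ uniform on $(0,1)$. The characteristic function of $\zeta$ is

$$\Gamma(1+\mathrm is)\,\Gamma(1+\mathrm it)\big/\Gamma(2+\mathrm i(s+t)).$$

For $v=(1,-1)^T$ the product (A4) below is even in its last argument, so the symmetry (b) holds. Yet $\boldsymbol{Cov}(x,\eta)<0$, which excludes a decomposition (5) with slope 1.

## CONCLUSION

We studied whether misspecification can be separated from measurement errors of unknown size. For light-tailed true values, and errors that are independent up to a normal component, the answer is as follows.

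- Geary's equations are the only restrictions that an exact linear law places on the data.
- All compatible laws hold simultaneously, and measurement errors neither create nor destroy any of them.
- The only misspecifications that pass exactly for measurement errors are independent additive disturbances of separate variables. These require instrument specifications and a test such as MEM-V.
- For integrable errors, test (7) detects all other misspecifications, unless the covariates satisfy a compatible law among themselves. In that case no test can do so, if the errors have a density.

The level of the test does not depend on the tail condition, but our completeness result does. A comparable criterion for heavier tails remains open. The critical value in (7) is conservative, and we make no claim about efficiency or power in small samples.

## APPENDIX 1: PROOFS OF THE CRITERION

*Proof of Lemma 1.* We make three changes, each of which preserves the joint distribution of the errors.

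1. Permute the four values $\varepsilon_i^{\circ(j)}$ by $(12)(34)$. This keeps their contrasts $H_0,H_1$ and reverses $H_3$.
2. Permute the four vectors $\varepsilon_i^{\circ(-j)}$ by $(13)(24)$. This keeps their contrasts $H_0,H_2$ and reverses $H_3$.
3. Apply to $(G_1,\dots,G_4)$ the orthogonal reflection of $\mathbf R^4$ that reverses $(1,-1,-1,1)$. This keeps $H_0G,H_1G,H_2G$ and reverses $H_3G$.

The true values are not changed. Altogether $U_j$ is kept and $H_3\varepsilon$ is reversed. ∎

**Preliminaries.** For a light-tailed distribution, $K$ is finite, convex and real analytic. For every $a>0$,

$$\theta^TE\zeta\le K(\theta)\le|\theta|^2/(4a)+\log E\exp(a|\zeta|^2).$$

Together with convexity, this gives

$$K(\theta)=o(|\theta|^2),\qquad\nabla K(\theta)=o(|\theta|)\qquad\text{as }|\theta|\to\infty.\tag{A1}$$

Conversely, if the cumulant generating function (c.g.f.) of each coordinate is finite and $o(t^2)$, Chernoff's bound shows that the vector is light-tailed.

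For a distribution $\mu$ on $\mathbf R^p$, let $\mu_j$ be its marginals and $\bar\mu=\mu_1\otimes\dots\otimes\mu_p$. Write $\mu\sim\mu'$ if

$$\mu*\bar\mu'=\mu'*\bar\mu.\tag{A2}$$

This relation is preserved under weak limits. If both c.g.f.'s $K,K'$ are finite everywhere, it says precisely that $K-K'$ is a sum of functions of single coordinates.

The tilt of $\mu$ by $\tau$ is $\mu^\tau(du)=e^{\tau^Tu-K(\tau)}\mu(du)$. It has the same null sets as $\mu$, and its covariance matrix is $\nabla^2K(\tau)$. The tilt of a convolution is the convolution of the tilts.

**Lemma 2.** *Let $\mu$ be light-tailed and $W$ a linear subspace. There are $\tau_r\in W$, $r=1,2,\dots$, with $v^T\nabla^2K(\tau_r)v\le|v|^2/r$ for all $v\in W$.*

*Proof.* By (A1), the function $|\tau|^2/(2r)-K(\tau)$ attains its minimum on $W$. At a minimizer its Hessian along $W$ is positive semidefinite. ∎

**Lemma 3.** *Let $\mu\sim\mu'$ be light-tailed. Suppose that under $\mu'$ coordinate $j$ is a uniformly continuous function $f$ of the other coordinates. Then $\mu_j=\mu_j'*\nu_j$ for some probability distribution $\nu_j$.*

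*Proof.* Apply Lemma 2 to $\mu'$ and $W=\mathbf e_j^\perp$. Under $(\mu')^{\tau_r}$ the covariance matrix of the coordinates other than $j$ tends to zero. Hence there are points $a_r$ in the domain of $f$ such that the distance of these coordinates from $a_r$ tends to zero in probability. By uniform continuity, the marginal $((\mu')^{\tau_r})_j$, shifted by $-f(a_r)$, converges to the point mass at zero.

Now tilt (A2) by $\tau_r$ and take the $j$th marginals. Since $\tau_r\perp\mathbf e_j$, the tilt does not change the $j$th marginal of a product measure. Therefore

$$(\mu^{\tau_r})_j*\mu_j'=((\mu')^{\tau_r})_j*\mu_j.$$

After the shift by $-f(a_r)$, the right side converges to $\mu_j$. The shifted distributions $(\mu^{\tau_r})_j$ are tight, because their convolutions with the fixed distribution $\mu'_j$ are tight. Any limit point can serve as $\nu_j$. ∎

We also use a classical theorem [24, Theorem 7.1.1]. Suppose that a characteristic function agrees near zero with a function holomorphic at zero. Then the moment generating function is finite on an open interval around zero, and each finite endpoint of the largest such interval is a singular point of it.

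*Proof of Theorem 1, Statement 2.* For now, let $V$ denote the linear space of solutions of (3). We may assume that $\zeta$ is centered. Let $\mu$ be its distribution and $\Sigma$ its covariance matrix.

*Step 1: tilting along $V$.* Choose $\tau_r\in V$ by Lemma 2. Let $\mu^{[r]}$ be $\mu^{\tau_r}$ shifted to have mean zero, and let $\Sigma_r$ be its covariance matrix. Its c.g.f. is

$$K_r(\theta)=K(\theta+\tau_r)-K(\tau_r)-\theta^T\nabla K(\tau_r).$$

By (3), each mixed derivative $\partial_j\partial_lK$ with $j\ne l$ is invariant under translations by $V$. Hence $K-K_r$ has zero mixed derivatives. It follows that $\mu^{[r]}\sim\mu$, and that $\Sigma_r$ and $\Sigma$ agree off the diagonal.

*Step 2: tightness.* For $v\in V$,

$$\sum_jv_j^2\,\Sigma_r(j,j)=v^T\Sigma_rv-\sum_{j\ne l}v_jv_l\,\Sigma(j,l).$$

The right side is bounded in $r$. So $\Sigma_r(j,j)$ is bounded whenever $j$ is not free.

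Now let $j$ be free and $v\in V$. By (3), $\partial_vK(\theta)=\sum_lb_l(\theta_l)$ for some smooth functions $b_l$. Since $v_j=0$,

$$\partial_j^2K(\theta+tv)=\partial_j^2K(\theta)+t\,b_j''(\theta_j).$$

The left side is nonnegative for all real $t$, so $b_j''\equiv0$. Thus $\partial_j^2K$ is also invariant under translations by $V$. Both $\mu^{[r]}$ and $\mu$ are centered, so $\mu_j^{[r]}=\mu_j$.

All variances are therefore bounded, and a subsequence of $\mu^{[r]}$ converges weakly to some $\mu^*$. Let $\zeta^*$ have this distribution. By uniform integrability, $\zeta^*$ is integrable and centered. Moreover,

$$\mu^*\sim\mu,\qquad v^T\zeta^*=0\ \text{ for } v\in V,\qquad\mu_j^*=\mu_j\ \text{ for free }j.$$

*Step 3: $\zeta^*$ is light-tailed.* Let $L$ and $L^*$ be the logarithms of the characteristic functions of $\mu$ and $\mu^*$ near the origin. They are continuously differentiable and have zero gradient at the origin. By (A2),

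$$L^*(\theta)=L(\theta)+\sum_l\big[L^*(\theta_l\mathbf e_l)-L(\theta_l\mathbf e_l)\big].$$

Fix a coordinate $j$ that is not free, and $v\in V$ with $v_j\ne0$. Apply $\partial_v$ at $\theta=t\mathbf e_j$. Since $\partial_vL^*=0$, we get

$$v_j\,\partial_jL^*(t\mathbf e_j)=-\sum_{l\ne j}v_l\,\partial_lL(t\mathbf e_j).$$

As $L(\theta)=K(\mathrm i\theta)$, this means that $L^*(t\mathbf e_j)=F(\mathrm it)$ near zero, where

$$F(t)=-\frac1{v_j}\sum_{l\ne j}v_l\int_0^t\partial_lK(s\mathbf e_j)\,ds.\tag{A3}$$

The function $F$ is real analytic on the whole line. By the theorem quoted above, the moment generating function of $\zeta^{*(j)}$ equals $e^F$ on an interval that has no finite endpoint. By (A1), $F(t)=o(t^2)$. The free coordinates have the same distributions as under $\mu$. Hence $\zeta^*$ is light-tailed.

*Step 4: the disturbances.* If $j$ is not free, $\zeta^{*(j)}$ is a linear function of the other coordinates. Lemma 3 then gives $\mu_j=\mu_j^**\nu_j$. For free $j$ the same holds with $\nu_j$ the point mass at zero. Put $\nu=\nu_1\otimes\dots\otimes\nu_p$. Then (A2) becomes

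$$\mu*\overline{\mu^*}=\mu^**\nu*\overline{\mu^*}.$$

All these distributions have finite positive moment generating functions. Cancelling the common factor gives $\mu=\mu^**\nu$, which is (5).

*Proof of Statement 1.* If (c) holds, then $z\overset d=\zeta^*+(\xi+\varepsilon)$, and $\xi+\varepsilon$ satisfies (i). This gives (a). Lemma 1, applied to (2) conditionally on the true values, shows that (a) implies (b).

Assume (b) and fix $j$. For a random vector $X$ with characteristic function $\varphi$, and for $h_1\in\mathbf R\mathbf e_j$ and $h_2\perp\mathbf e_j$, put

$$\begin{aligned}\Pi_X(\theta,h_1,h_2,t)={}&\varphi(\theta+h_1+h_2+tv)\,\varphi(\theta+h_1-h_2-tv)\\&\times\varphi(\theta-h_1+h_2-tv)\,\varphi(\theta-h_1-h_2+tv).\end{aligned}\tag{A4}$$

Then $\Pi_z$ is the characteristic function of $(U_j,v^Td)$, so it is even in $t$. Also $\Pi_z=\Pi_\zeta\Pi_\varepsilon$. By Lemma 1 with zero true values, $\Pi_\varepsilon$ is even in $t$, and it is nonzero near the origin. Consequently

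$$\partial_t\log\Pi_\zeta\big|_{t=0}=0\qquad\text{for small }\theta,h_1,h_2.\tag{A5}$$

Differentiate (A5) in $h_1$ along $\mathbf e_j$ and in $h_2$ along $\mathbf e_l$, $l\ne j$, at $h_1=h_2=0$. The result is $4\partial_j\partial_l\partial_vL(\theta)=0$ near the origin. By analyticity, (3) follows. Thus the space $V$ used above is the space of compatible laws.

*Proof of Statement 3.* The vector $\xi$ constructed in Step 4 is centered and vanishes in the free coordinates. In any decomposition with these properties both summands have finite c.g.f.'s, and for $v\in V$,

$$v_jK'_{\xi^{(j)}}(t)=\partial_vK(t\mathbf e_j)-\partial_vK(0).$$

This determines the distribution of $\xi^{(j)}$ whenever $j$ is not free. The c.g.f. of $\zeta^*$ is then $K-K_\xi$. ∎

*Proof of Theorem 2.* For a function $F$ put $DF(\theta)=F(\theta)-\sum_jF(\theta_j\mathbf e_j)$. For an error satisfying (i), the operator $D$ maps the logarithm of its characteristic function, near the origin, to a quadratic form. By analyticity, $D(K-K')$ is therefore a quadratic form on all of $\mathbf R^p$, where $K'$ is the c.g.f. of $\zeta'$. By (A1) this form is zero, so the distributions of $\zeta$ and $\zeta'$ satisfy (A2). Apply Lemma 3 to every coordinate and cancel as in Step 4.

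Finally, if $\zeta^{(j)}=f(\zeta^{(-j)})$, then $\xi^{(j)}=f(\zeta'^{(-j)}+\xi^{(-j)})-\zeta'^{(j)}$ almost surely. So $\xi^{(j)}$ is independent of itself, and hence constant. ∎

## APPENDIX 2: LEVEL AND POWER OF THE TEST

*Proof of Theorem 3.* Condition on the true values. Let the columns of the $p\times k$ matrix $R$ form a basis of the given subspace. Put $u_b=(R^TBR)^{-1/2}R^Td_b$, so that $\sum_b|u_b|^2\le k$. By Ky Fan's minimum principle,

$$T_k\le\frac1k\operatorname{tr}\big[(R^TBR)^{-1}R^TAR\big]=\frac1p\sum_{j=1}^pQ_j,$$

where

$$Q_j=\sum_{a,b}C_{ab},\qquad C_{ab}=\frac1k\,e^{-|U_{aj}-U_{bj}|^2/2}\,u_a^Tu_b.$$

Fix $j$. The matrix $C$ is positive semidefinite by the Schur product theorem, and $\operatorname{tr}C\le1$.

The blocks are independent, and in each block $R^Td=R^TH_3\varepsilon$. By Lemma 1, multiplying the vectors $R^Td_b$ by independent fair signs $\sigma_b$ does not change their joint distribution with the $U_{bj}$. These signs leave $R^TBR$ unchanged. Hence $Q_j\overset d=\sigma^TC\sigma$, with $\sigma$ independent of $C$.

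For $\lambda>0$ the function $\phi(s)=\cosh(\lambda\sqrt s)$ is increasing and convex on $[0,\infty)$. By the spectral theorem, $\sigma^TC\sigma$ is a convex combination of zero and squares $(g^T\sigma)^2$ with $|g|=1$. For each such $g$,

$$E\phi\big((g^T\sigma)^2\big)=\prod_b\cosh(\lambda g_b)\le e^{\lambda^2/2}.$$

Apply Jensen's inequality to this combination, conditionally on $C$, and then to the average over $j$. This gives $E\phi(T_k)\le e^{\lambda^2/2}$. Markov's inequality with $\lambda=\sqrt t$ yields $P(T_k>t)\le2e^{-t/2}$. ∎

*Proof of Theorem 4, Statement 1.* Let $\gamma$ be the standard normal distribution on $\mathbf R^{2p}$. Let $\mathcal H$ be the complex $L^2$ space of functions of $(j,\omega)$, with $j$ uniform on $\{1,\dots,p\}$ and $\omega$ distributed as $\gamma$. Define i.i.d. linear maps $\Phi_b:\mathbf R^p\to\mathcal H$ by

$$(\Phi_bv)(j,\omega)=v^Td_b\,e^{\mathrm i\omega^TU_{bj}}.$$

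The Hilbert–Schmidt norm of $\Phi_b$ is $|d_b|$, and

$$v^TAv=\Big\|\sum_b\Phi_bv\Big\|^2,\qquad v^TMv=\|E\Phi_1v\|^2.\tag{A6}$$

So the symmetric matrix $M$ is positive semidefinite. If $v\in V$, the symmetry (b) gives $E\Phi_1v=0$.

Conversely, let $v^TMv=0$. By continuity, $E[v^Td\,e^{\mathrm i\omega^TU_j}]=0$ for all $j$ and $\omega$. This says that $\partial_t\Pi_z=0$ at $t=0$. The function $\Pi_\varepsilon$ is differentiable and even in $t$, so (A5) holds. As before, $v\in V$.

*Proof of Statement 2.* By (A6) and the strong law of large numbers in Hilbert space, $A/N^2\to M$ almost surely. Since $E|d|<\infty$, we also have, almost surely,

$$\frac{\|B\|}{N^2}\le\frac1{N^2}+\frac{\max_b|d_b|}{N}\cdot\frac1N\sum_b|d_b|\to0.$$

Let $\lambda_k$ denote the $k$th smallest eigenvalue. For $k>\dim V$ we have $\lambda_k(M)>0$. Hence $T_k\ge\lambda_k(A)/(k\|B\|)\to\infty$.

To prove (8), write $\rho^2=\lambda_{\min}(M)$. The expected squared Hilbert–Schmidt norm of $\sum_b(\Phi_b-E\Phi_b)$ is at most $Ns^2$. So, outside an event of probability at most $4s^2/(N\rho^2)$, we have $\lambda_{\min}(A)\ge N^2\rho^2/4$. Also $E\|B\|\le1+Ns^2$, which gives

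$$P\Big(\|B\|\ge\frac{N^2\rho^2}{4t_\alpha}\Big)\le\frac{4t_\alpha(1+Ns^2)}{N^2\rho^2}.$$

Outside these two events $T_1>t_\alpha$. Their probabilities add up to at most (8).

*Proof of Statement 3.* If some $v\in V$ has $v_p\ne0$, the regression is valid and there is nothing to prove. Otherwise take $v=(u^T,0)^T\in V$ with $|u|=1$, and write $\zeta^*=(x^{*T},\eta^*)^T$. For $h>0$ put

$$\zeta_h=\big((x^*+h\eta^*u)^T,\ \eta^*\big)^T.$$

Since $u^Tx^*$ is constant, $\zeta_h$ obeys an exact regression with coefficient vector $u/h$. Therefore $z_h=\zeta_h+\xi+\varepsilon$ follows a valid regression.

The vector $\xi+\varepsilon$ has a density. By continuity of translation in $L^1$ and dominated convergence, the distribution of $z_h$ converges to that of $z$ in total variation as $h\to0$. The same holds for samples of any fixed size. The bound $\alpha$ on the rejection probability passes to the limit. ∎

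*Proof of Theorem 5.* For $j=p$, the proof of Lemma 1 uses only the independence of $\delta$ and $e$. So the proof of Theorem 3 applies with this single value of $j$. The same is true of Statements 1 and 2 of Theorem 4, and they now give $\ker M=V_p$. This proves Statement 1.

For Statement 2, redefine $\bar\mu$ as the product of the distributions of $x$ and $\eta$. Choose $\tau_r\in V_p$ by Lemma 2. As in Step 1, $K-K_r$ is the sum of a function of $(\theta_1,\dots,\theta_m)$ and a function of $\theta_p$. Hence $\mu$ and $\mu^{[r]}$ satisfy (A2) with the new meaning of the bar.

The supports of $\mu^{[r]}$ are uniformly bounded. A subsequence therefore converges to a compactly supported $\mu^*$, concentrated on $V_p^\perp$, with $\mu*\overline{\mu^*}=\mu^**\bar\mu$. Let $\pi$ be the uniform distribution on $[-1,1]^p$. Then

$$\mu*(\overline{\mu^*}*\pi)=\mu^**(\bar\mu*\pi).$$

Each bracket is the distribution of a bounded error that has a density and independent parts $\delta$ and $e$. With the errors on the left, the data are thus distributed as those from true values obeying a nonzero exact law. The proof of Statement 3 of Theorem 4 applies to the right side. ∎
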